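# A short derivation of the complexity and memory estimates for multi-frontal direct solvers on structured B-spline meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collier, Pardo, Paszynski and Calo estimated the operation count and the size of the $LU$ factors for the multi-frontal solver applied to $C^0$ and $C^{p-1}$ B-splines in one, two and three dimensions. We derive all twelve of their estimates from one inequality, which bounds the size of a front by the number of unknowns still to be eliminated. The argument covers tensor-product grids of any dimension and size, with uniform degree and continuity. The solver uses the same dyadic clustering as theirs, and pivots are assumed not to be delayed.

*Keywords:* multi-frontal direct solver, isogeometric analysis, nested dissection, computational complexity, memory usage

## 1. Introduction

The aim of this paper is to give a short and complete proof of the estimates of Collier, Pardo, Paszynski and Calo [1] for the multi-frontal solver [2] on B-spline finite elements. Those estimates extend work on $C^0$ spaces [3] and on the cost of higher continuity [4]. Related estimates underlie refined isogeometric analysis [5]. As in [1], the mesh is a structured grid, the degree $p$ is uniform, and each block of fully assembled unknowns is assumed to be invertible.

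The method goes back to George's nested dissection [6]; see also [7, 8] and the survey [9]. The derivations we know follow the elimination tree, through either a recurrence or a sum over its levels. In [1], the interior and interface unknowns of a cluster are tabulated at each level for each space. The resulting cost is multiplied by the number of clusters, and twelve sums are evaluated and rewritten in terms of the number $N$ of unknowns. The number of clusters is taken to be a power of $2^d$, where $d$ is the dimension.

We instead look at a single moment of the elimination. Suppose that the space is $C^{w-1}$, that the initial clusters have been processed, and that $j$ unknowns remain. We show that the current front has order at most a constant times

$$
w^d\,(N/j)^{d-1}.
$$

The reason is that larger clusters have larger fronts but leave fewer unknowns, and the cluster size cancels between these two counts. One integral over $j$ then gives every estimate. There is no recurrence, no count of clusters, and no distinction between interior and interface unknowns. The two spaces are treated together, and the grid need not be a cube or have a power of two as its side.

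The estimates themselves belong to [1, 3, 4], as does the observation that continuity thickens the interfaces. Counting cost one pivot at a time is classical [6]. The closest precedent we know for tying the length scale of a pivot to its position in the ordering is the work of Schäfer, Sullivan and Owhadi [10] on incomplete factorizations of kernel matrices. No complexity result from these papers is used below.

Section 2 describes the spaces and the algorithm. Section 3 proves the inequality and deduces the estimates. Section 4 illustrates the inequality with exact counts.

## 2. Multi-frontal direct solver algorithm

### 2.1. Supports of the basis functions

Only the connectivity of the mesh matters, so we take $\Omega=[0,n_1]\times\dots\times[0,n_d]$, divided into unit elements. In each direction we use B-splines of degree $p$ and continuity $C^{w-1}$, where $1\le w\le p$. The knot vectors are open, and the interior knots have multiplicity $\mu=p+1-w$. Thus $w=1$ gives the $C^0$ space and $w=p$ gives the $C^{p-1}$ space.

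In one dimension, the B-splines that are nonzero on the element $[e-1,e]$ are those numbered $\mu(e-1)+1,\dots,\mu e+w$ [11]. This has two consequences, which are all that we need about splines:

- a run of $m$ consecutive elements carries $\mu m+w$ B-splines;
- exactly $w$ B-splines are nonzero on both sides of a given interior knot.

There is one unknown for each tensor product of these functions, so

$$
N=N_1\cdots N_d,\qquad N_a=\mu n_a+w>p .
$$

Dirichlet values may be kept as trivial equations. The support of each unknown is a box of elements. We say that an unknown *meets* a set of elements if its support contains one of them. It *crosses* a mesh hyperplane if it meets elements on both sides.

### 2.2. Multilevel elimination

Fix an initial cluster size $h$, a positive integer with $\mu h\le p+1$. This includes both choices made in [1], namely $h=1$ for $C^0$ spaces and $h=p+1$ for $C^{p-1}$ spaces.

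The *clusters of level $i$* are the boxes into which the hyperplanes $x_a\in 2^ih\,\mathbb Z$, $a=1,\dots,d$, divide $\Omega$. Boxes at the boundary may be shorter than the others. A cluster of level $i\ge1$ is the union of at most $2^d$ clusters of level $i-1$, its *children*. The last level is the first one at which $\Omega$ is a single cluster.

The solver takes the levels in increasing order and does the following for each cluster $Q$.

1. It forms the *frontal matrix* of $Q$ by adding the element matrices in $Q$ (at level $0$) or the Schur complements left by the children. This dense matrix is indexed by the unknowns that meet $Q$ and have not yet been eliminated.
2. It eliminates those of its unknowns that are supported in $Q$, which are fully assembled. What is left of the frontal matrix is the Schur complement of $Q$.

We assume that the block eliminated in step 2 is invertible, as it is for symmetric positive definite systems. Row exchanges inside that block do not affect the counts below.

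## 3. Computational complexity and memory usage

Following [1], we measure complexity by the floating point operations (FLOPS) spent in the eliminations, and memory by the number of entries stored in the $LU$ factors. Constants in $\mathcal O(\cdot)$ depend only on $d$.

### 3.1. Cost of one elimination

Eliminate the unknowns one at a time, and number them *backwards*, so that exactly $j$ unknowns remain when unknown $j$ is about to be eliminated. Let $f_j$ be the order, at that moment, of what is left of its frontal matrix. Clearly

$$
f_j\le j. \tag{1}
$$

The step takes $(f_j-1)+2(f_j-1)^2$ operations and stores $2f_j-1$ entries. Hence

$$
\text{FLOPS}\le 2\sum_{j=1}^N f_j^2,\qquad \text{Memory}\le 2\sum_{j=1}^N f_j. \tag{2}
$$

### 3.2. Size of the fronts

If unknown $j$ is eliminated at level $0$, its cluster has sides at most $h$, so

$$
f_j\le(\mu h+w)^d\le(2p+1)^d. \tag{3}
$$

Suppose now that it is eliminated in a cluster $Q$ of level $i\ge1$, and put $\ell=2^{i-1}h$. Call the hyperplanes $x_a\in\ell\,\mathbb Z$ that pass through the interior of $\Omega$ the *cuts*. No remaining unknown is supported in a cluster of level $i-1$. Therefore, whenever it meets such a cluster, it crosses one of the cuts bounding that cluster. We count the remaining unknowns twice.

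*In the whole domain.* Fewer than $n_a/\ell$ cuts are perpendicular to direction $a$. Each is crossed by $wN/N_a\le wN/(\mu n_a)$ unknowns. Adding over the directions gives

$$
j\le \frac{d\,wN}{\mu\ell}. \tag{4}
$$

*In the cluster.* At most $3d$ cuts bound the children of $Q$. The sides of $Q$ are at most $2\ell$, so each of these cuts is crossed by at most $w(2\mu\ell+w)^{d-1}$ unknowns that meet $Q$. Hence

$$
f_j\le 3d\,w\,(2\mu\ell+w)^{d-1}. \tag{5}
$$

By (4) and $j\le N$, we have $2\mu\ell+w\le(2d+1)\,wN/j$. Substituting this in (5) removes the cluster size:

$$
\boxed{\,f_j\le c_d\,w^d\,(N/j)^{d-1}\,}\qquad\text{where } c_d=3d(2d+1)^{d-1}. \tag{6}
$$

### 3.3. Cost of the multi-frontal solver

Put $J=wN^{1-1/d}$, and note that $J\le N$. On a cubic grid, $J$ is the number of unknowns that cross one interior mesh hyperplane. Using (1) for $j\le J$ and (6) for $j>J$, we find that every unknown eliminated above level $0$ satisfies

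$$
f_j\le c_d\,J\min\{1,(J/j)^{d-1}\}.
$$

The right side is nonincreasing in $j$, so the sum of its powers is at most the corresponding integral over $(0,N)$. Together with (3), this gives

$$
\sum_{j=1}^N f_j^{\alpha}\le N(2p+1)^{\alpha d}+c_d^{\alpha}J^{\alpha+1}\left(1+\int_1^{N/J}\frac{dx}{x^{\alpha(d-1)}}\right), \tag{7}
$$

where $\alpha=2$ for FLOPS and $\alpha=1$ for memory.

The factor in parentheses equals $N/J$ if $d=1$, and equals $1+\ln(N/J)$ if $d=2$ and $\alpha=1$. In all other cases it is at most $2$. In the logarithmic case $N/J=\sqrt N/w$, and $w^2\ln(N/w^2)\le w^2\ln(N/p^2)+p^2$ because $\ln x\le x$. By (2), we have proved the following.

**Theorem.** *For all $d\ge 1$, $1\le w\le p$ and $n_1,\dots,n_d\ge 1$, the solver of Section 2.2, with invertible pivot blocks, satisfies*

$$
\text{FLOPS}=\mathcal O\!\left(Np^{2d}+w^3N^{3-3/d}\right),
$$

$$
\text{Memory}=\begin{cases}\mathcal O\!\left(Np^{d}+w^2N^{2-2/d}\right), & d\ne2,\\[3pt] \mathcal O\!\left(Np^{2}+w^2N\log(N/p^2)\right), & d=2.\end{cases}
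$$

**Estimates for $C^0$ B-splines.** Setting $w=1$ gives

| | FLOPS | Memory |
|---|---|---|
| 1D | $\mathcal O(Np^2)$ | $\mathcal O(Np)$ |
| 2D | $\mathcal O(Np^4+N^{1.5})$ | $\mathcal O(Np^2+N\log(N/p^2))$ |
| 3D | $\mathcal O(Np^6+N^2)$ | $\mathcal O(Np^3+N^{4/3})$ |

**Estimates for $C^{p-1}$ B-splines.** Setting $w=p$ and using $p^d\le N$ to drop the smaller term gives

| | FLOPS | Memory |
|---|---|---|
| 1D | $\mathcal O(Np^2)$ | $\mathcal O(Np)$ |
| 2D | $\mathcal O(N^{1.5}p^3)$ | $\mathcal O(p^2N\log(N/p^2))$ |
| 3D | $\mathcal O(N^2p^3)$ | $\mathcal O(p^2N^{4/3})$ |

The 2D memory entry in the second table assumes $N\ge2p^2$, so that the logarithm is bounded away from zero. This holds in [1], where there are at least two initial clusters in each direction. The two tables are the twelve estimates of [1], and the proof is complete.

### 3.4. Remarks on the estimates

**Pairwise joins.** The children of a cluster may be joined two at a time, as in the eight-element example of [1]. Every intermediate front still consists of remaining unknowns that meet $Q$. So (4) and (5) are unchanged, and the theorem holds for this variant.

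**Additions.** Counting the additions in step 1 does not change the theorem. The element matrices have at most $N(p+1)^{2d}$ entries in all. A cluster whose last pivot is $j$ leaves $(f_j-1)^2$ entries, each of which is added once. A cluster with no pivot can pass its summands upward without adding them.

**The factor $p^3$.** Let $d\in\{2,3\}$ and $n_1=\dots=n_d>h$. A cut of the last level is crossed by exactly $J\ge2$ unknowns, and all of them survive to the last front. Thus $f_j=j$ for $j\le J$, and dense elimination of that front takes at least $\frac23(J-1)^3$ operations. If $N\ge p^8$ in 2D, or $N\ge p^6$ in 3D, then $Np^{2d}\le J^3$, and so

$$
\text{FLOPS}=\Theta\!\left(w^3N^{3-3/d}\right).
$$

Under these conditions, and at comparable $N$, the solver takes $\Theta(p^3)$ times as many operations for $C^{p-1}$ spaces as for $C^0$ spaces, in agreement with the conclusion of [1].

## 4. Numerical results

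Timings for the three-dimensional estimates can be found in [1]. Here we only illustrate (6) with exact counts, which play no part in the proof.

Take $d=2$ and $p=3$. The $C^0$ space has $16\times16$ elements and $h=1$, so $N=2401$ and $J=49$. The $C^2$ space has $64\times64$ elements and $h=4$, so $N=4489$ and $J=201$. Let $R$ be the number of unknowns remaining at the start of a level, and let $F$ be the order of the largest frontal matrix of that level. The counts (4) and (5) give $FR\le30J^2$.

| Level | $R$ ($C^0$) | $F$ ($C^0$) | $FR/J^2$ | $R$ ($C^2$) | $F$ ($C^2$) | $FR/J^2$ |
|---|---|---|---|---|---|---|
| 1 | 1245 | 33 | 17.1 | 4005 | 117 | 11.6 |
| 2 | 637 | 69 | 18.3 | 2373 | 261 | 15.3 |
| 3 | 285 | 96 | 11.4 | 1125 | 384 | 10.7 |
| 4 | 97 | 97 | 3.9 | 393 | 393 | 3.8 |

The product is of the same size for both spaces. It falls at the top levels, where the faces of the clusters lie on the boundary of the domain.

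## 5. Conclusions

We obtained the estimates of [1] by counting the remaining unknowns twice, once in the domain and once in a cluster. Above the initial clusters, the resulting bound on a front involves only $d$, $w$, $N$ and the number of unknowns left. The different behavior in 1D, 2D and 3D comes from a single integral, which grows linearly, grows logarithmically or converges according to whether $\alpha(d-1)$ is $0$, $1$ or larger. Continuity enters through the interface thickness $w$, which is cubed in the operation count and squared in the memory.
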